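# The Ellipsoid Center Is an Optimal PAC Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves that the center of the maximum volume ellipsoid in the version space, proposed as a computable substitute for the Bayes point, is an optimal PAC learner. The result follows from a dimension-free bound for the ellipsoidal SVM (e-SVM). On $m$ separable examples its error is $O((D+\ln(e/\delta))/m)$ with probability $1-\delta$, where $D$ is the squared norm of the center. We show that $D\le\min\{n,\ 1/\gamma^2,\ 2\ln(1/Z)\}$, where $n$ is the dimension, $\gamma$ the margin and $Z$ the relative volume of the version space. One convex program therefore attains the optimal dimension and margin bounds of SVM together with the volume bound of the Bayes point machine. Moreover, $D$ can be constant when all three quantities are at least of order $m$ and SVM has error $1/2$. For a Gaussian process target, e-SVM is within a logarithmic factor of the averaged Bayes-optimal learning curve, for every kernel and input distribution.

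**Keywords:** Bayes point machines, Support vector machines, John ellipsoid, PAC learning

## 1. Introduction

A learner of linear classifiers on separable data chooses a point of the version space, the cone of weight vectors with no training error. The choice matters. With $m$ examples in dimension $n$, some points of the version space can have error of order $n\ln(m/n)/m$ (see Kontorovich and Larsen (2026)). The lower bound for arbitrary learners is only of order $(n+\ln(1/\delta))/m$ at confidence $1-\delta$ (Ehrenfeucht et al. (1989)). A learner that attains this rate is called optimal.

Two choices have been studied closely. The support vector machine (SVM) takes the center of the largest inscribed sphere. It is optimal (Bousquet et al. (2020)), and it satisfies the sharp margin bound $O((\gamma^{-2}+\ln(1/\delta))/m)$ (Hanneke and Kontorovich (2026)). The Bayes point machine (BPM) takes the center of mass (Ruján (1997); Herbrich et al. (2001)). Its error is $O((\ln(1/Z)+\ln(m/\delta))/m)$, where $Z$ is the fraction of the unit sphere occupied by the version space (McAllester (1999); Gilad-Bachrach et al. (2004); Bernstein et al. (2021)). This bound can be far better when the version space is elongated, but BPM is computed by sampling.

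The center of the largest inscribed ellipsoid was meant to combine the two advantages. Ruján (1997) mentioned it, and Momma et al. (2010) developed it into the ellipsoidal SVM (e-SVM). In their hard-margin experiments, a relaxed e-SVM performed about as well as BPM and usually better than SVM. They gave no generalization bound. Confidence-weighted learning and Gaussian margin machines use the same type of constraint, and come with an online mistake bound and a PAC-Bayesian bound, respectively (Crammer et al. (2008, 2009)). To our knowledge, it has remained open whether the ellipsoid center is an optimal learner and whether it shares the guarantee of the Bayes point.

The standard arguments do not answer these questions. An ellipsoid has order $n^2$ parameters, so counting support constraints gives only $O(n^2/m)$. Nor need the two centers be close: the maximal ellipsoid of a convex body may have to be inflated almost $n$ times to reach the center of mass (Huang (2018)).

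We answer both questions affirmatively, with a single bound in terms of an effective dimension $D$ that is read off the solution. The bound has no logarithmic factor in $m$, holds for every kernel, and requires the optimization problem to be solved only to constant accuracy.

As in Hanneke and Kontorovich (2026), we reduce the error bound to counting the sets of examples that are all misclassified once they are deleted. Their count uses the variance of SVM solutions in a fixed Euclidean norm. For ellipsoids, the relevant norm changes with the deleted set, and the objective can be arbitrarily large compared with $D$. We first confine the objective to a window of width $O(D)$ by random thinning, in the spirit of Clarkson and Shor (1989). We then guess the deleted set by a randomized cutting-plane procedure. Its progress is measured by a regularized form of the volume inequality behind the method of inscribed ellipsoids (Tarasov et al. (1988)).

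Section 2 sets up the optimization problem. Section 3 states the error bound. Section 4 compares it with SVM, BPM and the Bayes classifier. Section 5 concludes, and the Appendix contains the remaining proofs.

**Notation:** Inputs are mapped to a Hilbert space by a measurable kernel, normalized so that feature vectors have unit length. We absorb the labels, so $x_i$ denotes the $i$-th feature vector multiplied by its label. A bias can be included as a constant feature. The error of $w$ is $\mathrm{err}(w)=\Pr(x^Tw\le0)$ for a fresh example $x$. Samples are identified with their index sets, so repetitions are allowed. We write $\#S$ for cardinality, $|E|$ for the determinant, $\|\cdot\|$ for the Hilbert norm and $\|\cdot\|_*$ for the sum of singular values. All learning rules are assumed measurable.

## 2. Ellipsoid center formulations

A sample $S$ is *separable* if its version space $\{w: x_i^Tw>0,\ i\in S\}$ is nonempty. For $E\succ0$, the ellipsoid $\{w+Eu:\|u\|\le1\}$ lies in the closure of the version space exactly when

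$$x_i^Tw\ge\|Ex_i\|,\qquad i\in S.\tag{1}$$

We then call the pair $z=(w,E)$ *feasible* for $S$. The maximum volume problem, posed in the span of the examples, is

$$\max_{w,\,E\succ0}\ \ln|E|\quad\text{s.t. (1) and }\|w\|\le1.\tag{2}$$

Without slack variables and bias, Problem 5 of Momma et al. (2010) minimizes $-r\ln|E|+(1-r)\mathrm{tr}E$ under the same constraints. Problem 2 is the case $r=1$. We keep their trace term and move the norm constraint into the objective:

$$\min_{w,\,E\succ0}\ \Phi(w,E)=\frac\lambda2\|w\|^2+\mathrm{tr}(E-I)-\ln|E|\quad\text{s.t. (1)}.\tag{3}$$

Throughout, $\lambda\ge1$. The solution is denoted by $z_S=(w_S,E_S)$ and the optimal value by $\Phi_S$. After division by $\|w_S\|$, this solution solves their problem with $r=1/(1+\|w_S\|)$. We call $w_S$ the e-SVM classifier and define the *effective dimension* by

$$D(S)=\lambda\|w_S\|^2 .$$

A feasible pair $z$ is *near-optimal* for $S$ if $\Phi(z)\le\Phi_S+1/200$.

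### 2.1 Kernel formulation

In infinite dimension we let $E-I$ have finite rank, so that $\Phi$ is well defined. No relaxation of (1) is needed to kernelize the problem, as is also the case for Gaussian margin machines.

Restrict Problem 3 to any finite-dimensional subspace containing the examples. The objective is strictly convex with compact sublevel sets, and the constraints are closed and convex. For separable $S$ there is thus a unique solution. Reflection in the span of the examples preserves the problem, so it fixes the solution. Hence $w_S$ lies in the span and $E_S$ is block diagonal. Its block on the orthogonal complement is unconstrained and equals $I$.

The solution therefore does not depend on the chosen subspace. It is obtained from a convex program with $O(m^2)$ variables, in which the $x_i$ are replaced by the columns of the square root of their Gram matrix.

## 3. Generalization analysis

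### 3.1 Error bound

The following theorem is the main result.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every kernel, every distribution, $\lambda\ge1$, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ independent examples $S$, if $S$ is separable then*

$$\mathrm{err}(w_S)\le C\,\frac{D(S)+\ln(e/\delta)}{m}.$$

*More generally, consider any rule that either abstains or returns a subset $Q\subseteq S$ and a near-optimal pair $(w,E)$ for $S\setminus Q$, with $x_i^Tw\le0$ for all $i\in Q$. With probability at least $1-\delta$, the rule abstains or*

$$\mathrm{err}(w)\le C\,\frac{D(S\setminus Q)+\#Q+\ln(e/\delta)}{m}.$$

The second form covers inexact solvers. It also allows misclassified outliers to be discarded, as in Campi and Garatti (2011). The proof gives $C=2\cdot10^5$, and we have not tried to reduce this value.

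Since $C$ does not depend on $\lambda$, we can let $\lambda\to\infty$ and reach the unregularized ellipsoid.

**Corollary 2** *For examples in $\mathbb R^n$, let $w^\circ$ be the center found by Problem 2. With probability at least $1-\delta$, if $S$ is separable then*

$$\mathrm{err}(w^\circ)\le C\,\frac{n+\ln(e/\delta)}{m}.$$

*Thus the center of the maximum volume ellipsoid is an optimal PAC learner for homogeneous halfspaces.*

### 3.2 Effective dimension

The next theorem shows that $D$ counts the directions in which the data force the ellipsoid to contract. Each direction costs at most one, however strong the contraction.

**Theorem 3** *Let $S$ be separable.*

*(a) $E_S\preceq I$ and $D(S)=\mathrm{tr}(I-E_S)\le\dim\mathrm{span}(S)$.*

*(b) Suppose $0\preceq F\preceq I$, $I-F$ has finite rank, and $x_i^Tu\ge\|Fx_i\|$ for all $i\in S$. Then*

$$D(S)\le\lambda\|u\|^2+2\,\mathrm{tr}(I-F).\tag{4}$$

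*(c) $D(R)\le3D(S)$ for every $R\subseteq S$.*

The right side of (4) equals $3D(S)$ at $(u,F)=z_S$. Its infimum therefore determines $D(S)$ within a factor of three.

## 4. Comparison with other centers

In this section $\lambda=1$, so e-SVM has no parameter to tune.

### 4.1 Comparison against SVM

Taking $F$ in (4) to be the projection onto $V^\perp$ gives the following.

**Corollary 4** *If a finite-dimensional subspace $V$ and a vector $u$ satisfy $x_i^Tu\ge\mathrm{dist}(x_i,V)$ on a separable sample $S$, then*

$$D(S)\le2\dim V+\|u\|^2 .$$

*In particular, $D(S)\le1/\gamma^2$, where $\gamma=\max_{\|u\|=1}\min_ix_i^Tu$.*

The last claim is the case $V=\{0\}$. In general, $V$ may depend on the sample and is unknown to the algorithm. Each example needs a margin only in proportion to its distance from $V$.

SVM has no such guarantee. Let $e_1,e_2,e_3$ and $f_s$, $s\in[0,1]$, be orthonormal, and let $0<\tau\le1/(2m)$. Give probability $1/4$ to each of

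$$x^\pm=\frac{\tau e_1\pm e_2}{\sqrt{1+\tau^2}},$$

and with the remaining probability draw $(-e_1+e_3+f_s)/\sqrt3$ with $s$ uniform. The vector $e_1+2e_3$ separates this distribution. Corollary 4 with $V=\mathrm{span}(e_1,e_2)$ and $u=\sqrt2e_3$ gives $D(S)\le6$. So e-SVM has error $O(\ln(e/\delta)/m)$.

With probability at least $1-2(3/4)^m$, both $x^+$ and $x^-$ occur. Let $q$ be the number of other examples, which almost surely have distinct $s$. SVM minimizes $\|u\|$ subject to $x_i^Tu\ge1$, so $x^\pm$ force $u_1\ge1/\tau\ge2m$. Given $u_1$, minimizing over the other coordinates yields $u_3=q(\sqrt3+u_1)/(q+1)$. A fresh example of the third kind then has score

$$\frac{u_3-u_1}{\sqrt3}=\frac{q\sqrt3-u_1}{\sqrt3\,(q+1)}<0 .$$

Thus SVM has error $1/2$.

For $\tau=e^{-m}$, these samples have rank about $m/2$, $\gamma\le e^{-m}$ and $Z\le e^{-m}$. None of the three bounds quoted in the Introduction then tends to zero.

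### 4.2 Comparison against BPM

Let $W$ be a standard Gaussian vector in the span of $S$. Then $Z(S)$ is the probability that $W$ lies in the version space. Let $\mu_S$ be the mean of $W$ conditioned on this event. Its direction is that of the center of mass computed by BPM.

**Theorem 5** *For every separable sample,*

$$D(S)\le2\ln\frac1{Z(S)}\qquad\text{and}\qquad D(S)\le3\|\mu_S\|^2 .$$

By Theorems 1 and 5, the ellipsoid center satisfies the volume bound of BPM up to a constant factor, without sampling from the version space.

### 4.3 Comparison against the Bayes classifier

Suppose the inputs are drawn independently from an arbitrary distribution. Suppose also that the labels are the signs of an independent centered Gaussian process whose covariance is the kernel. Let $b_t$ be the smallest expected error achievable from $t$ examples, which is that of the Bayes classifier. Put $\bar b_m=\frac1{m+1}\sum_{t=0}^mb_t$.

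**Theorem 6** *For every kernel, input distribution and $m$, e-SVM trained on $m$ examples satisfies*

$$\mathbf E[\mathrm{err}(w_S)]\le200\,\bar b_m\ln(e/\bar b_m).$$

For example, if the Bayes classifier learns at rate $m^{-\beta}$ with $0<\beta<1$, then e-SVM learns at rate $O(m^{-\beta}\ln m)$.

## 5. Conclusion

We proved that the ellipsoid center is an optimal PAC learner. Its effective dimension is bounded by the dimension, the inverse squared margin and twice the log inverse volume of the version space, and it can be far smaller than all three. This supplies the statistical justification for replacing the sphere by an ellipsoid.

These results compare guarantees, and do not say that e-SVM has smaller error than SVM on every distribution. They concern the exact constraints (1), and do not cover the slack variables or the linearized constraints of Momma et al. (2010). We do not know whether the logarithm in Theorem 6 is necessary.

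## Appendix A. Proofs

Each deterministic argument below involves finitely many vectors and finite-rank operators $E-I$. We work in a finite-dimensional subspace that contains the vectors and the ranges of the operators. We begin with Theorem 3, which is used in the proof of Theorem 1.

**Proof of Theorem 3**

Write $(w,E)=z_S$ and $D=D(S)$.

(a) Lowering an eigenvalue of $E$ from above $1$ to $1$ preserves (1) and decreases $\Phi$. Hence $E\preceq I$. The pair $(tw,tE)$ is feasible for all $t>0$, and differentiating $\Phi$ at $t=1$ gives $\lambda\|w\|^2=\mathrm{tr}(I-E)$. The dimension bound follows because $E\succ0$ and $E=I$ on the complement of the span.

(b) The pair $(w+tu,E+tF)$ is feasible for $t\ge0$. The derivative of $\Phi$ at $t=0$ is therefore nonnegative, so

$$\lambda w^Tu\ge\mathrm{tr}\big((E^{-1}-I)F\big)\ge\mathrm{tr}\big((I-E)F\big)\ge D-\mathrm{tr}(I-F).$$

The second inequality uses $E^{-1}+E\succeq2I$. The third uses $I-E\preceq I$ and $I-F\succeq0$. Since $\lambda w^Tu\le(D+\lambda\|u\|^2)/2$, we obtain (4).

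(c) Apply (b) to $R$ with $(u,F)=z_S$, and use (a). ■

Five lemmas prepare the proof of Theorem 1. For $z=(w,E)$, define the normalized score

$$\sigma_z(x)=\frac{x^Tw}{\|Ex\|}.$$

Feasibility at $x$ means $\sigma_z(x)\ge1$, and an error means $\sigma_z(x)\le0$.

By a *program* we mean the minimization of $\Phi$ under finitely many constraints, each of the form $x^Tw+c\ge\|Ex\|$ with $c\ge0$, or of the form $x^Tw\le0$. As in Section 2.1, a feasible program has a unique solution.

The first lemma shows that the objective controls the center in the norm of the ellipsoid itself, however thin the ellipsoid is.

**Lemma 1** *Let $z=(w,E)$ solve a program, let $z'=(w',E')$ be feasible for it, and put $g=\Phi(z')-\Phi(z)$.*

*(a) $\lambda\|w'-w\|^2\le2g$.*

*(b) If $g\le1/100$, then for every $x$,*

$$\big|\,\|E'x\|-\|Ex\|\,\big|\le2\sqrt g\,\|Ex\|,\qquad|x^T(w'-w)|\le4\sqrt g\,\|Ex\| .$$

*(c) If $\sigma_z(x)\le1-\varepsilon$ with $\varepsilon>0$, and $\sigma_{z'}(x)\ge1$, then $g\ge\min\{\varepsilon^2/36,\,1/100\}$.*

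*(d) If $\sigma_z(x)\ge1/2$ and $\sigma_{z'}(x)\le0$, then $g>1/100$.*

**Proof** Put $v=w'-w$ and $M=(E^{-1}E'^2E^{-1})^{1/2}$, so that $\|E'x\|=\|MEx\|$. For $t\in[0,1]$ let

$$M_t=(1-t)I+tM,\qquad E_t=(EM_t^2E)^{1/2}.$$

Since $\|E_tx\|=\|M_tEx\|\le(1-t)\|Ex\|+t\|E'x\|$, the pair $(w+tv,E_t)$ is feasible. Also,

$$\mathrm{tr}E_t=\|M_tE\|_*\le(1-t)\mathrm{tr}E+t\,\mathrm{tr}E',\qquad|E_t|=|E|\,|M_t| .$$

Optimality of $z$ gives

$$0\le tg-\frac\lambda2t(1-t)\|v\|^2-\ln|M_t|+t\ln|M| .$$

Dividing by $t$ and letting $t\to0$, we get

$$g\ge\frac\lambda2\|v\|^2+\mathrm{tr}(M-I)-\ln|M| .$$

This proves (a), and shows that each eigenvalue $\rho$ of $M$ satisfies $\rho-1-\ln\rho\le g$.

Now assume $g\le1/100$. Then $\rho<2$, and on $(0,2]$ we have $\rho-1-\ln\rho\ge(\rho-1)^2/4$. Hence $|\rho-1|\le2\sqrt g$, which is the first inequality of (b).

For the second, we stretch the geometric mean of the two ellipsoids along $v$. Let

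$$G=EME,\qquad a^2=v^TG^{-1}v,\qquad G_\theta=G+\frac\theta4vv^T\quad(0\le\theta\le1),$$

with $a\ge0$. By Cauchy–Schwarz, $x^TGx\le\|Ex\|\,\|E'x\|$. For a constraint of the first form, put $y=x^Tw+c$ and $y'=x^Tw'+c$. Both are nonnegative, and

$$x^TG_\theta x\le yy'+\frac{(y'-y)^2}4=\Big(\frac{y+y'}2\Big)^2 .$$

Constraints of the second form hold at the midpoint $w+v/2$. So $(w+v/2,\,G_\theta^{1/2})$ is feasible.

We bound its objective value. Since $M\preceq M_{1/2}^2$, we have $\mathrm{tr}G^{1/2}\le\mathrm{tr}E_{1/2}$. Concavity of $G\mapsto\mathrm{tr}G^{1/2}$ then gives

$$\mathrm{tr}G_\theta^{1/2}\le\mathrm{tr}G^{1/2}+\frac\theta8v^TG^{-1/2}v\le\frac{\mathrm{tr}E+\mathrm{tr}E'}2+\frac{\theta a\|v\|}8 .$$

With $s=\theta a^2/4$, the matrix determinant lemma gives

$$\ln|G_\theta^{1/2}|=\frac{\ln|E|+\ln|E'|}2+\frac12\ln(1+s).$$

By optimality of $z$,

$$0\le\frac g2+\frac{\theta a\|v\|-\lambda\|v\|^2}8-\frac12\ln(1+s)\le\frac g2+\frac s8-\frac12\ln(1+s).$$

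The last step uses $\lambda\ge1$ and $\theta a\|v\|-\|v\|^2\le\theta^2a^2/4\le s$.

Choose $\theta$ so that $s=\min\{a^2/4,1\}$. Then $g\ge(\ln2-1/4)s\ge0.4s$. It follows that $s<1$ and $a^2\le10g$. Since $\|E'x\|\le1.2\|Ex\|$,

$$|x^Tv|\le a\sqrt{x^TGx}\le\sqrt{12g}\,\|Ex\| ,$$

which completes (b).

In (c), if $g\le1/100$, then (b) gives $1-2\sqrt g\le1-\varepsilon+4\sqrt g$, that is, $g\ge\varepsilon^2/36$. In (d), $g\le1/100$ would give $1/2\le4\sqrt g\le0.4$, a contradiction. ■

**Lemma 2** *Let $S$ be separable and $g_i=\Phi_S-\Phi_{S\setminus\{i\}}$. Then*

$$\sum_{i\in S}\min\{g_i,1/100\}\le D(S).$$

*In particular, at most $100D(S)$ indices $i$ satisfy $x_i^Tw_{S\setminus\{i\}}\le0$.*

**Proof** Write $(w,E)=z_S$. Separability gives a strictly feasible pair, so there are multipliers $\alpha_i\ge0$ such that every pair $z'=(w',E')$ satisfies

$$\Phi_S\le\Phi(z')+\sum_j\alpha_j\big(\|E'x_j\|-x_j^Tw'\big).\tag{5}$$

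Stationarity gives $\lambda w=\sum_i\alpha_ix_i$. By complementarity,

$$\sum_i\alpha_i\|Ex_i\|=\sum_i\alpha_ix_i^Tw=D(S).\tag{6}$$

Fix $i$ and relax its constraint to $x_i^Tw+c\ge\|Ex_i\|$. The optimal value is convex in $c\ge0$ and lies in $[\Phi_S-\alpha_ic,\Phi_S]$ by (5), so it is continuous. For large $c$ it equals $\Phi_S-g_i$. We can therefore choose $c$ so that the value is $\Phi_S-g$, where $g=\min\{g_i,1/100\}$.

Let $(\tilde w,\tilde E)$ solve this relaxed program. The pair $z_S$ is feasible for it, so Lemma 1(b) gives $\|Ex_i\|\ge0.8\|\tilde Ex_i\|$ and

$$\|\tilde Ex_i\|-x_i^T\tilde w\le\|Ex_i\|-x_i^Tw+0.6\|\tilde Ex_i\|\le\|Ex_i\| .$$

The pair $(\tilde w,\tilde E)$ satisfies all other constraints. Hence (5) yields $g\le\alpha_i\|Ex_i\|$. Summing over $i$ and using (6) proves the inequality.

Finally, if $x_i^Tw_{S\setminus\{i\}}\le0$, then $g_i\ge1/100$ by Lemma 1(c) with $\varepsilon=1$. ■

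A single deletion can still lower the objective by an arbitrarily large amount. The next lemma shows that a random subsample avoids all large drops with probability exponential in $D$.

**Lemma 3** *Let $S$ be separable with $D(S)\le\kappa$, where $\kappa\ge1$. Let $R$ keep each index of $S$ independently with probability $6/7$. Then*

$$\Pr(\Phi_S-\Phi_R\le\kappa)\ge e^{-48\kappa}.$$

**Proof** Delete each index at an independent exponential time of rate one, and let $R_t$ be the set remaining at time $t$. Put $f(R)=\exp(-100(\Phi_S-\Phi_R))$. We have $1-e^{-100g}\le100\min\{g,1/100\}$ for $g\ge0$. Lemma 2 and Theorem 3(c) thus give, for every $R\subseteq S$,

$$\sum_{i\in R}\big(f(R\setminus\{i\})-f(R)\big)\ge-100D(R)f(R)\ge-300\kappa f(R).$$

The left side is the generator of the deletion process applied to $f$. Hence $\frac d{dt}\mathbf E[f(R_t)]\ge-300\kappa\,\mathbf E[f(R_t)]$, and so $\mathbf E[f(R_t)]\ge e^{-300\kappa t}$.

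At $t=\ln(7/6)$, the set $R_t$ has the required distribution and this bound is at least $e^{-47\kappa}$. We always have $f\le1$, and $f<e^{-100\kappa}$ when $\Phi_S-\Phi_R>\kappa$. The probability in question is therefore at least $e^{-47\kappa}-e^{-100\kappa}\ge e^{-48\kappa}$. ■

Fix a finite sample $T$, not necessarily separable, and $\kappa\ge1$. Call $B\subseteq T$ *bad* if

- $T\setminus B$ is separable and $D(T\setminus B)\le\kappa$, and
- some near-optimal pair for $T\setminus B$ misclassifies every example in $B$.

Algorithm 1 is used only to count bad sets.

**Algorithm 1** Guessing a bad set of size $k$, given $R\subseteq T$

1. Let $P=R$ and $N=\emptyset$.
2. While $\#N<k$:
   - (a) Let $z$ solve the program with constraints $x_i^Tw\ge\|Ex_i\|$ for $i\in P$ and $x_i^Tw\le0$ for $i\in N$. Fail if it is infeasible.
   - (b) Let $i$ be the first index of $T\setminus(P\cup N)$ that minimizes $\sigma_z(x_i)$, and let $\varepsilon=\min\{1/2,\ 1-\sigma_z(x_i)\}$. Fail if no index is left or $\varepsilon\le0$.
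   - (c) Add $i$ to $N$ with probability $\varepsilon^2$, and to $P$ otherwise.
3. Output $N$.

**Lemma 4** *Let $B$ be a bad set of size $k$ with $B\cap R=\emptyset$ and $\Phi_{T\setminus B}-\Phi_R\le\kappa$. Then Algorithm 1 outputs $B$ with probability at least $4^{-k}e^{-1005\kappa}$.*

**Proof** Let $z^*=(w^*,E^*)$ be a near-optimal pair for $T\setminus B$ that misclassifies $B$. Follow the run in which $i$ is added to $N$ exactly when $i\in B$. The pair $z^*$ is feasible for every program along this run. For the current solution $z=(w,E)$, define the gap

$$J=\Phi(z^*)-\Phi(z).$$

It is nonnegative and nonincreasing, and initially $J\le\kappa+1/200\le1.005\kappa$.

We apply Lemma 1(a) twice, first to $z_{T\setminus B}$ and $z^*$, then to $z$ and $z^*$. This gives

$$\sqrt\lambda\,\|w\|\le\sqrt\kappa+0.1+\sqrt{2J},\qquad\text{hence}\qquad\lambda\|w\|^2\le7\kappa .$$

While $\#N<k$, some $j\in B$ is unassigned, so step (b) finds an index. We claim that

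$$\varepsilon<\frac12\quad\Longrightarrow\quad\varepsilon\ge\frac J{42\kappa}>0 .\tag{7}$$

Suppose $\varepsilon<1/2$. Every unassigned index then has normalized score at least $1-\varepsilon>1/2$. Lemma 1(d), applied to $x_j$, gives $J>1/100$.

Put $\varepsilon_+=\max\{\varepsilon,0\}$. Since $N\subseteq B$, the pair $(w/(1-\varepsilon_+),E)$ is feasible for $T\setminus B$. Using $(1-\varepsilon_+)^{-2}\le1+6\varepsilon_+$, we obtain

$$\frac J2\le J-\frac1{200}\le\Phi_{T\setminus B}-\Phi(z)\le3\varepsilon_+\lambda\|w\|^2\le21\kappa\varepsilon_+ .$$

This proves (7). In particular, the run never fails, and it ends with $N=B$.

Its probability is a product over three kinds of steps. In each step the next solution is feasible for the current program, so Lemma 1 applies with $g$ equal to the decrease of $J$.

*Steps that add to $P$.* By Lemma 1(c), such a step decreases $J$ by at least $\varepsilon^2/36$. Its probability is $1-\varepsilon^2\ge e^{-4\varepsilon^2/3}$. The product over these steps is at least $e^{-48\cdot1.005\kappa}\ge e^{-49\kappa}$.

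*Steps that add to $N$ with $\varepsilon=1/2$.* There are at most $k$ of them, so their product is at least $4^{-k}$.

*Steps that add to $N$ with $\varepsilon<1/2$.* By Lemma 1(d), each decreases $J$ by more than $1/100$. Their number $q$ is thus at most $101\kappa$. Just before the $\ell$-th of them counted from the end, $J>\ell/100$. By (7), that step has $\varepsilon\ge\ell/(4200\kappa)$. The product over these steps is at least

$$\Big(\frac{q!}{(4200\kappa)^q}\Big)^2\ge\Big(\frac q{4200e\kappa}\Big)^{2q}\ge\Big(\frac{101}{4200e}\Big)^{202\kappa}\ge e^{-956\kappa}.$$

Here we used that $q\ln(4200e\kappa/q)$ increases on $[0,4200\kappa]$. Multiplying the three estimates proves the lemma. ■

**Lemma 5** *There are at most $28^ke^{1053\kappa}$ bad sets of size $k$, whatever the size of $T$.*

**Proof** Let $R$ keep each index of $T$ independently with probability $6/7$, and run Algorithm 1. Fix a bad set $B$ of size $k$. With probability $7^{-k}$ it is disjoint from $R$. Conditionally on this, Lemma 3 applies to $T\setminus B$. By Lemma 4, the output is $B$ with probability at least

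$$7^{-k}e^{-48\kappa}\cdot4^{-k}e^{-1005\kappa}.$$

These events are disjoint for different $B$. ■

**Proof of Theorem 1**

The first statement is the special case in which the rule returns $Q=\emptyset$ and $z_S$ on separable samples, and abstains otherwise. For the second we use the ghost-sample identity, as in Hanneke and Kontorovich (2026).

Fix integers $\kappa,k\ge1$. Let $A_\kappa$ be the event that the rule does not abstain and $D(S\setminus Q)+\#Q\le\kappa$.

Draw $m+k$ independent examples $T$. Let $X$ count the sets $B\subseteq T$ of size $k$ such that the rule, run on $T\setminus B$, satisfies $A_\kappa$ and misclassifies all of $B$. Each $B$ is counted with probability $\mathbf E[\mathbf 1_{A_\kappa}\mathrm{err}(w)^k]$.

If $B$ is counted, then $B\cup Q$ is a bad set whose size $j$ lies between $k$ and $k+\kappa$. Such a set has $2^j$ subsets. Lemma 5 therefore gives

$$X\le\sum_{j=k}^{k+\kappa}56^je^{1053\kappa}\le56^ke^{1058\kappa}.$$

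Since $\binom{m+k}k\ge(m/k)^k$,

$$\mathbf E[\mathbf 1_{A_\kappa}\mathrm{err}(w)^k]=\frac{\mathbf E[X]}{\binom{m+k}k}\le\Big(\frac{56k}m\Big)^ke^{1058\kappa}.$$

Take $k=1059\kappa+\lceil\ln(1/\delta)\rceil$. By Markov's inequality,

$$\Pr\Big(A_\kappa\ \text{ and }\ \mathrm{err}(w)>\frac{56ek}m\Big)\le e^{1058\kappa-k}\le\delta e^{-\kappa}.$$

These probabilities sum to less than $\delta$ over $\kappa\ge1$. Outside the union of the exceptional events, choose $\kappa=\lfloor D(S\setminus Q)+\#Q\rfloor+1$. This proves the bound, since $56e\cdot1060<2\cdot10^5$. ■

**Proof of Corollary 2**

Let $S$ be separable, and work in its span, of dimension $d\le n$. The constraints of Problem 2 bound $E$, so a solution $(w^\circ,E^\circ)$ exists. Scaling shows that every solution has $\|w^\circ\|=1$. Strict convexity of the unit ball and of $-\ln|E|$ then gives uniqueness.

For any $(w,E)$ feasible for $S$, division by $\|w\|$ gives $\ln|E|\le\ln|E^\circ|+d\ln\|w\|$. Since $\mathrm{tr}E\ge0$,

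$$\Phi_S\ge\min_{t>0}\Big(\frac\lambda2t^2-d\ln t\Big)-d-\ln|E^\circ|=\Phi(sw^\circ,sE^\circ)-s\,\mathrm{tr}E^\circ,$$

where $s=\sqrt{d/\lambda}$. So $(sw^\circ,sE^\circ)$, extended by the identity outside the span, is near-optimal for all sufficiently large $\lambda$.

For fixed $\lambda$, apply Theorem 1 to the rule that returns this pair when it is near-optimal and abstains otherwise. We have $D(S)\le n$ by Theorem 3(a), and $\mathrm{err}(sw^\circ)=\mathrm{err}(w^\circ)$. The claimed bound thus fails with probability at most $\delta$ plus the probability of abstaining on a separable sample. The latter tends to zero as $\lambda\to\infty$. ■

**Proof of Theorem 5**

Let $d$ be the dimension of the span of $S$. Let $\pi$ be the standard Gaussian law conditioned on the version space, with mean $\mu=\mu_S$ and covariance $\Sigma$. We use three classical facts.

- Marginals of log-concave densities are log-concave (Prékopa (1973)).
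- A nonnegative random variable $Y$ with a log-concave density satisfies $\mathbf E[Y^2]\le2\mathbf E[Y]^2$ (Karlin et al. (1961)).
- A standard Gaussian conditioned on a convex set of positive measure has covariance at most $I$ (Brascamp and Lieb (1976)).

The first two facts, applied to $x_i^TW$ under $\pi$, give $x_i^T\mu\ge\|\Sigma^{1/2}x_i\|$. So $(\mu,\Sigma^{1/2})$ is feasible. The third gives $\Sigma\preceq\Sigma^{1/2}\preceq I$.

Conditioning on a cone does not change the law of $\|W\|$. Hence $\mathbf E_\pi\|W\|^2=d$, that is, $\|\mu\|^2=\mathrm{tr}(I-\Sigma)$. By (4),

$$D(S)\le\|\mu\|^2+2\,\mathrm{tr}(I-\Sigma^{1/2})\le3\|\mu\|^2 .$$

The differential entropy of $\pi$ equals $\frac d2\ln(2\pi e)+\ln Z(S)$. It is at most the entropy $\frac d2\ln(2\pi e)+\frac12\ln|\Sigma|$ of a Gaussian with the same covariance. Using $\Sigma^{1/2}-I\preceq(\Sigma-I)/2$, we conclude that

$$\frac{D(S)}2\le\Phi_S\le\Phi(\mu,\Sigma^{1/2})\le-\frac12\ln|\Sigma|\le\ln\frac1{Z(S)} .\qquad■$$

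**Proof of Theorem 6**

Draw $m+1$ labeled examples $T$ from the model. They are exchangeable and almost surely separable. The expected error from $m$ examples equals the expected fraction of leave-one-out errors on $T$. Lemma 2 and Theorem 5 therefore give

$$\mathbf E[\mathrm{err}(w_S)]\le\frac{100\,\mathbf E[D(T)]}{m+1}\le\frac{200}{m+1}\,\mathbf E\Big[\ln\frac1{Z(T)}\Big].$$

We finish with the entropy argument of Haussler et al. (1994). Given the inputs, $Z(T)$ is the probability of the observed labels. The last expectation is thus the conditional entropy of the labels given the inputs.

Let $p_t$ be the conditional probability of the less likely value of label $t+1$, given its input and the first $t$ examples. Then $\mathbf E[p_t]=b_t$. Write $h$ for the binary entropy in nats. The chain rule and concavity of $h$ give

$$\mathbf E\Big[\ln\frac1{Z(T)}\Big]=\sum_{t=0}^m\mathbf E[h(p_t)]\le(m+1)\,h(\bar b_m).$$

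The theorem follows from $h(b)\le b\ln(e/b)$. ■
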